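\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\de}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\dD}{\mathrm D}
\newcommand{\dB}{\mathrm B}
\newcommand{\dC}{\mathrm C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bfu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
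\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[HJB equations on bounded and convex domains]{Obstructions to boundary regularity for HJB equations on bounded and convex domains of Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Calvia, Cappa, Gozzi and Priola solved semilinear Hamilton-Jacobi-Bellman (HJB) equations on special half-spaces of a Hilbert space. At positive times, their solutions are continuous up to the boundary and have bounded gradient. We ask on which domains of an infinite dimensional Hilbert space this is possible.
For an Ornstein-Uhlenbeck process with continuous paths and nonzero noise, we prove that a nonempty bounded open set without irregular boundary points exists if and only if the drift semigroup is left-invertible.
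The smoothing hypothesis of the half-space theory excludes left-invertibility. Under this hypothesis, on a bounded open set of any shape, every mild solution vanishes at positive times.
Under the same hypothesis, a global gradient estimate on a convex domain forces its normals to span a finite dimensional invariant subspace of the adjoint drift. For centrally symmetric convex domains and for half-spaces this condition is also sufficient.
We conclude with consequences for exit time control and an economic example.
\end{abstract}

\maketitle

\noindent\emph{AMS 2020:}
35R15 (PDEs on infinite-dimensional spaces),
47D07 (Markov semigroups),
49L12 (Hamilton-Jacobi equations in optimal control),
60J45 (Probabilistic potential theory),
93E20 (Optimal stochastic control).

\tableofcontents

\section{Introduction}

In an exit time control problem, the system is run only as long as its state remains in a prescribed open subset $\cO$ of the state space $H$. Dynamic programming then leads to a \emph{Hamilton-Jacobi-Bellman} (HJB) equation in $\cO$ with a Dirichlet condition. In finite dimensions, with nondegenerate noise, bounded smooth domains are the easiest case: the boundary condition is attained continuously and the gradient, which determines the optimal feedback, is bounded. Difficulties arise on unbounded domains with unbounded drift, where global gradient estimates may fail already on a half-plane (see Wang~\cite{Wang} and Fornaro, Metafune and Priola~\cite{FMP}).

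Much less is known when $H$ is an infinite dimensional Hilbert space and the uncontrolled state is the Ornstein-Uhlenbeck process $\dd X=AX\,\dd t+Q^{1/2}\,\dd W$. Interior regularity for the linear problem was obtained by Da Prato, Goldys and Zabczyk~\cite{DGZ} and by Talarczyk~\cite{Tal} (see also~\cite[Chapter 8]{DZ2}). It is also shown in~\cite{DGZ} that, for suitable operators, irregular points are dense in the unit sphere and in certain hyperplanes; see the account in~\cite{DL1}. Da Prato and Lunardi~\cite{DL1,DL2} avoid part of this difficulty by working in Gaussian $L^2$ spaces.

On the positive side, building on work of Priola (see, e.g.,~\cite{Pri}), Calvia, Cappa, Gozzi and Priola~\cite{CCGP} developed a theory of mild solutions of HJB equations on a half-space whose normal is a common eigenvector of $A$, $A^*$ and $Q$. Their solutions are continuous up to the boundary for $t>0$, and their gradient is bounded by $Ct^{-\delta}$ with $\delta<1$. They present the half-space as a first step towards other domains.

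The examples of~\cite{DGZ} concern particular shapes. They leave open whether a bounded domain adapted to $A$ and $Q$, such as an ellipsoid, a polyhedron or a set with cusps, could behave better. The purpose of this paper is to show that, in the setting of~\cite{CCGP}, no bounded domain does, and that a convex domain can carry the estimates of~\cite{CCGP} only if it constrains finitely many modes of $A^*$. We also identify exactly the generators $A$ for which a regular bounded domain exists. We are not aware of earlier results of this kind for domains of arbitrary shape.

\subsection{Methodology and main results}
Throughout, $\dim H=\infty$, $Q\ne0$, and the Ornstein-Uhlenbeck process has continuous paths. A boundary point is irregular if the process started there remains in $\cO$ for an initial interval of time with positive probability.

Our first main result, Theorem~\ref{thm:dichotomy}, is the equivalence
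\[
\begin{gathered}
\text{some nonempty bounded open set has no irregular boundary point}\\
\iff\quad \inf_{|x|=1}|\de^{tA}x|>0\ \text{ for some } t>0.
\end{gathered}
\]
It needs no symmetry, analyticity or compactness of the semigroup, and no relation between $A$ and $Q$. The condition on the right, called left-invertibility, holds for groups, and so for wave equations. When it holds, we construct a base of bounded convex open sets on which the survival probability vanishes linearly at the boundary, even if the noise is one dimensional. The condition fails for eventually compact semigroups, and so for heat equations on bounded regions and for delay equations. When it fails, every nonempty bounded section of $\cO$ of finite codimension has an irregular point in its closure, and that point is irregular simultaneously for all controlled drifts with a given bound (Theorem~\ref{thm:irregular}).

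The irregular point is reached from an interior point by infinitely many steps. Each step halves the distance to the boundary, in a direction that the semigroup damps before the noise can act. The steps are orthogonal, so that boundedness of the section forces them to converge. Iterations through subspaces of finite codimension are familiar in Banach space geometry. Ours was suggested by Corson's theorem~\cite{Cor} that an infinite dimensional reflexive space has no locally finite covering by bounded convex sets.

The other two main results use the smoothing hypothesis of~\cite{CCGP}, recalled in Hypothesis~\ref{hyp:smooth}. Theorem~\ref{thm:convex} shows that the gradient estimate of~\cite[Proposition 2.12]{CCGP}, written as a Lipschitz bound up to the boundary, can hold on a convex domain only if its normals span a finite dimensional $A^*$-invariant space. For centrally symmetric convex domains and for half-spaces the converse is true. Theorem~\ref{thm:mild} shows that on a bounded domain the two conclusions of~\cite[Theorem 3.3]{CCGP} fail separately: a nonzero solution is not continuous up to the boundary, and it does not have a bounded gradient, even in the directions of the noise. In particular, on a bounded domain there is no mild solution in the sense of~\cite{CCGP} for any nonzero continuous initial datum (Corollary~\ref{cor:mild}).

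\subsection{Plan of the paper}
\begin{itemize}
\item Section~\ref{sec:prel} sets up the linear problem and collects three elementary lemmas.
\item In Section~\ref{sec:bounded} we construct irregular points and prove Theorem~\ref{thm:dichotomy}.
\item In Section~\ref{sec:convex} we treat convex domains and prove Theorem~\ref{thm:convex}.
\item In Section~\ref{sec:mild} we prove the nonexistence of nonzero mild solutions on bounded domains.
\item In Section~\ref{sec:control} we consider value functions and return to the growth model of~\cite{CCGP}.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and basic facts}
We denote by $H$ a real, separable, infinite dimensional Hilbert space, with inner product $\ip{\cdot}{\cdot}$, norm $|\cdot|$ and open balls $B(x,r)$. The spaces of bounded Borel and bounded continuous real functions are denoted by $\dB_b$ and $\dC_b$, the supremum norm by $\|\cdot\|_\infty$, and the Fr\'echet gradient in the space variable by $\dD$. A time horizon $T>0$ is fixed. Constants $C$ may change from line to line.

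A \emph{domain} is a nonempty open set $\cO\subsetneq H$; it need not be smooth or connected. We set
\[
d(x)\coloneqq\operatorname{dist}(x,H\setminus\cO),\quad x\in H.
\]
This function is $1$-Lipschitz, and it is concave on $\overline\cO$ if $\cO$ is convex. If $\cO$ is convex and $N$ is a linear subspace, then
\begin{equation}\label{eq:lines}
x_0+N\subset\cO\ \text{ for some }x_0\quad\Longrightarrow\quad\cO+N=\cO.
\end{equation}
Indeed, for $x\in\cO$, $g\in N$ and small $s>0$, the point $x+g$ is a convex combination of $(x-sx_0)/(1-s)\in\cO$ and $x_0+g/s\in\cO$.

\subsection{The linear problem on a domain}
Let $W$ be a cylindrical Wiener process on $H$, defined on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\bP)$ satisfying the usual conditions. The following hypothesis is in force in the whole paper.

\begin{hypothesis}\label{hyp:basic}\mbox{}
\begin{enumerate}[(i)]
\item $A$ generates a $C_0$-semigroup $\{\de^{tA}\}_{t\ge0}$ on $H$.
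\item $Q\neq0$ is bounded, self-adjoint and non-negative, and $Q_t\coloneqq\int_0^t\de^{sA}Q\de^{sA^*}\dd s$ is of trace class for all $t>0$.
\item The process $W_A(t)\coloneqq\int_0^t\de^{(t-s)A}Q^{1/2}\,\dd W(s)$ has continuous paths.
\end{enumerate}
\end{hypothesis}

We put $M\coloneqq\sup_{t\le2}\|\de^{tA}\|$. For a bounded, progressively measurable, $H$-valued process $\beta$, let
\[
X^\beta(t;x)\coloneqq\de^{tA}x+\int_0^t\de^{(t-s)A}\beta(s)\,\dd s+W_A(t),\qquad
\tau_x^\beta\coloneqq\inf\{t>0\colon X^\beta(t;x)\notin\cO\}.
\]
The superscript is omitted when $\beta=0$. For $y\in D(A^*)$ we have (see~\cite[Chapter 5]{DZ1})
\begin{equation}\label{eq:weak}
\dd\ip{X^\beta}{y}=\bigl[\ip{X^\beta}{A^*y}+\ip{\beta}{y}\bigr]\dd t+\ip{Q^{1/2}y}{\dd W}.
\end{equation}
The Ornstein-Uhlenbeck semigroup is $T_tf(x)\coloneqq\E f(X(t;x))$. The Dirichlet semigroup is given, for $f\in\dB_b(\cO)$, by
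\[
P_tf(x)\coloneqq\E\bigl[f(X(t;x))\ind_{\{\tau_x>t\}}\bigr],\quad x\in\cO,\qquad P_tf(x)\coloneqq0,\quad x\notin\cO.
\]

\begin{definition}
A point $z\in\partial\cO$ is \emph{regular} if $\tau_z=0$ a.s., and \emph{irregular} otherwise. A domain is regular if all its boundary points are.
\end{definition}

The next hypothesis is the smoothing condition of~\cite[Hypotheses 2.1-(vii) and 2.3]{CCGP}. It is assumed only where stated.

\begin{hypothesis}\label{hyp:smooth}
There exist $C>0$ and $\delta\in(0,1)$ such that, for $t\in(0,T]$, we have $\im\de^{tA}\subset\im Q_t^{1/2}$ and $\|Q_t^{-1/2}\de^{tA}\|\le Ct^{-\delta}$.
\end{hypothesis}

We recall two standard consequences of it. First (see~\cite[Chapter 6]{DZ2}),
\begin{equation}\label{eq:Tt}
|T_tf(x)-T_tf(x')|\le Ct^{-\delta}\|f\|_\infty|x-x'|,\quad f\in\dB_b(H),\ t\in(0,T].
\end{equation}
Second (see~\cite[Appendix B]{DZ1}), for $h\in H$ and $t\in(0,T]$ there is $v\in L^2(0,t;H)$ with
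\begin{equation}\label{eq:null}
\de^{tA}h+\int_0^t\de^{(t-s)A}Q^{1/2}v(s)\,\dd s=0,\qquad\|v\|_{L^2}\le Ct^{-\delta}|h|.
\end{equation}

\subsection{Left-invertible semigroups}

\begin{definition}
The semigroup is \emph{left-invertible} if $\inf_{|x|=1}|\de^{t_0A}x|>0$ for some $t_0>0$.
\end{definition}

We refer to~\cite{BG,Zw} for the theory of such semigroups. We need only the following facts.

\begin{lemma}\label{lem:left}\mbox{}
\begin{enumerate}[(i)]
\item If the semigroup is left-invertible, then there is $c>0$ with $|\de^{sA}x|\ge c|x|$ for all $s\in[0,1]$ and $x\in H$. Moreover, $\Tr Q<\infty$.
\item If it is not, then there are unit vectors $e_k$ such that, as $k\to\infty$,
\[
\sup_{s\in[1/k,2]}|\de^{sA}e_k|\to0,\qquad\sup_{s\in[0,2]}|\ip{\de^{sA}e_k}{y}|\to0\quad\text{for all }y\in H.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $n$ with $nt_0\ge1$. The operator $\de^{nt_0A}=\de^{(nt_0-s)A}\de^{sA}$ is bounded below, and the first factor is bounded uniformly in $s\in[0,1]$. This gives $c$. Then $\Tr Q_1=\int_0^1\|\de^{sA}Q^{1/2}\|_{HS}^2\,\dd s\ge c^2\Tr Q$.

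(ii) Choose unit vectors with $|\de^{A/k}e_k|\le1/k$. The first supremum is at most $M/k$. For $s\le1/k$ we have
\[
\ip{\de^{sA}e_k}{y}=\ip{\de^{A/k}e_k}{y}+\ip{\de^{sA}e_k}{y-\de^{(1/k-s)A^*}y},
\]
which tends to zero uniformly in $s$, because the adjoint semigroup is strongly continuous.
\end{proof}

\begin{lemma}\label{lem:smooth}
Under Hypothesis~\ref{hyp:smooth}, $\de^{tA}$ is compact for $t>0$, so the semigroup is not left-invertible. Moreover, $\delta\ge1/2$ and $Q$ is injective on $D(A^*)$. In particular, $Q$ has infinite rank.
\end{lemma}

\begin{proof}
For $t\le T$, the operator $\de^{tA}=Q_t^{1/2}(Q_t^{-1/2}\de^{tA})$ is Hilbert-Schmidt. Taking adjoints,
\[
|\de^{tA^*}y|^2\le C^2t^{-2\delta}\int_0^t|Q^{1/2}\de^{sA^*}y|^2\,\dd s.
\]
The integral is $O(t)$ for every $y$, and it is $O(t^3)$ if $y\in D(A^*)\cap\ker Q$. It remains to let $t\to0$.
\end{proof}

\subsection{A survival estimate}
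The following barrier argument is standard. We include it in the form that we use.

\begin{lemma}\label{lem:survival}
Let $K,\kappa>0$, let $\tau$ be a stopping time, and let $\xi$ be a real It\^o process, with $\dd\xi=a\,\dd t+\ip{\varsigma}{\dd W}$. Suppose that $\xi(t)\ge0$ for $t\le\tau$, and that $a(t)\le K$ and $|\varsigma(t)|\ge\kappa$ whenever $t<\tau$ and $\xi(t)<1$. Then
\[
\bP(\tau>t\mid\cF_0)\le C(K,\kappa)\,(t\wedge1)^{-1/2}\,\xi(0),\quad t>0.
\]
\end{lemma}

\begin{proof}
All expectations below are conditional on $\cF_0$. We may assume that $t\le1$ and $\xi(0)<b\coloneqq\sqrt t$. Put $\mu\coloneqq2K/\kappa^2$ and $g(r)\coloneqq(1-\de^{-\mu r})/\mu$, so that $\de^{-\mu}r\le g(r)\le r$ on $[0,1]$. Let $\sigma\coloneqq\tau\wedge t\wedge\inf\{s\colon\xi(s)=b\}$.

Up to time $\sigma$, the process $\zeta\coloneqq g(\xi)$ takes values in $[0,g(b)]$ and, by It\^o's formula, has non-positive drift. Consequently, $\zeta(2g(b)-\zeta)$ has drift at most $-\kappa^2\de^{-2\mu}$. These two facts give
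\[
\bP(\xi(\sigma)=b)\le\de^\mu\xi(0)/b,\qquad\E\sigma\le2\kappa^{-2}\de^{2\mu}\,b\,\xi(0).
\]
On $\{\tau>t\}$, either $\xi(\sigma)=b$ or $\sigma=t=b^2$. The claim follows from Markov's inequality.
\end{proof}

\section{Regularity of bounded domains}\label{sec:bounded}

We begin with two deterministic statements. The first provides one step towards the boundary, which the semigroup undoes almost at once.

\begin{lemma}\label{lem:step}
Suppose that the semigroup is not left-invertible. Let $x\in\cO$, and let $E$ be a finite dimensional subspace such that $\cO\cap(x+E^\perp)$ is bounded. Then, for all $\eta\in(0,d(x))$ and $\eps\in(0,1)$, there is $h\in E^\perp$ such that
\[
d(x+h)=\eta,\qquad d(x+\de^{tA}h)\ge\eta-\eps\ \text{ for }t\in[0,1],\qquad|\de^{tA}h|\le\eps\ \text{ for }t\in[\eps,1].
\]
\end{lemma}

\begin{proof}
Take $R$ with $\cO\cap(x+E^\perp)\subset B(x,R/2)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. With $e_k$ as in Lemma~\ref{lem:left}, set $\gamma_k(s)\coloneqq R\de^{sA}e_k$. Since $\dim E<\infty$,
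\[
a_k\coloneqq\sup_{s\in[0,2]}|\gamma_k(s)-\Pi\gamma_k(s)|\to0,\qquad b_k\coloneqq\sup_{s\in[1/k,2]}|\gamma_k(s)|\to0.
\]
Fix $k\ge1/\eps$ such that $a_k<R/2$, $b_k<d(x)-\eta$ and $(M+1)a_k+b_k\le\eps$.

The function $\varphi(s)\coloneqq d(x+\Pi\gamma_k(s))$ is continuous. It vanishes at $0$, because $|\Pi\gamma_k(0)|>R/2$, and it exceeds $\eta$ on $[1/k,2]$. Let $s_*<1/k$ be the largest $s\in[0,2]$ with $\varphi(s)=\eta$, and put $h\coloneqq\Pi\gamma_k(s_*)$. Then $d(x+h)=\eta$. For $t\in[0,1]$ we have $|\de^{tA}h-\gamma_k(s_*+t)|\le Ma_k$, whence
\[
d(x+\de^{tA}h)\ge\varphi(s_*+t)-(M+1)a_k\ge\eta-\eps.
\]
If, in addition, $t\ge\eps$, then $s_*+t\ge1/k$ and $|\de^{tA}h|\le b_k+Ma_k\le\eps$.
\end{proof}

Iterating, we obtain an orbit that enters $\cO$ faster than any prescribed modulus.

\begin{proposition}\label{prop:orbit}
Suppose that the semigroup is not left-invertible. Let $x_0\in\cO$, and let $E$ be a finite dimensional subspace such that $\Sigma\coloneqq\cO\cap(x_0+E^\perp)$ is bounded. Let $\theta\in(0,1]$, and let $\rho\colon[0,\theta]\to[0,\infty)$ be continuous, with $\rho(0)=0$ and $d(\de^{tA}x_0)>\rho(t)$ on $[0,\theta]$. Then, for every $\eps>0$, the set
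\[
\mathcal S\coloneqq\bigl\{x\in\Sigma\colon d(\de^{tA}x)>\rho(t)\text{ for all }t\in[0,\theta],\ |\de^{\theta A}(x-x_0)|<\eps\bigr\}
\]
contains a sequence $x_0,x_1,x_2,\dots$ converging to a point $z\in\partial\cO$.
\end{proposition}

\begin{proof}
Clearly $x_0\in\mathcal S$. Suppose that $x_n=x_0+h_1+\dots+h_n\in\mathcal S$ has been constructed. Put $\eta\coloneqq d(x_n)/2$ and choose $\eps'\in(0,\theta)$ so small that
\begin{gather*}
\eps'+\sup_{t\le\eps'}\bigl(|\de^{tA}x_n-x_n|+\rho(t)\bigr)<\eta,\\
\eps'<\min_{t\le\theta}\bigl(d(\de^{tA}x_n)-\rho(t)\bigr),\qquad\eps'<\eps-|\de^{\theta A}(x_n-x_0)|.
\end{gather*}
Apply Lemma~\ref{lem:step} to $x_n$, $\eta$, $\eps'$ and the subspace $E+\operatorname{Span}\{h_1,\dots,h_n\}$; the corresponding section is contained in $\Sigma$. Call the resulting vector $h_{n+1}$, and set $x_{n+1}\coloneqq x_n+h_{n+1}$. For $t\le\eps'$,
\[
d(\de^{tA}x_{n+1})\ge d(x_n+\de^{tA}h_{n+1})-|\de^{tA}x_n-x_n|\ge\eta-\eps'-|\de^{tA}x_n-x_n|>\rho(t).
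\]
For $t\in[\eps',\theta]$ we have $|\de^{tA}h_{n+1}|\le\eps'$, so the other two conditions on $\eps'$ show that $x_{n+1}\in\mathcal S$.

The vectors $h_n$ are pairwise orthogonal, and $\sum_{j\le n}|h_j|^2=|x_n-x_0|^2\le(\operatorname{diam}\Sigma)^2$. Hence $x_n$ converges in norm to some $z$. Since $d(x_n)=2^{-n}d(x_0)$, we have $z\in\partial\cO$.
\end{proof}

We now choose the modulus so that it dominates the noise and the control.

\begin{theorem}\label{thm:irregular}
Suppose that the semigroup is not left-invertible, and let $x_0$ and the bounded section $\Sigma$ be as in Proposition~\ref{prop:orbit}. Let $K\ge0$ and $\eps\in(0,1)$. Then there exist $\theta\in(0,\eps)$, an event $\Omega_0$ with $\bP(\Omega_0)\ge1-\eps$, and a sequence $(x_n)_{n\ge1}\subset\Sigma$ converging to some $z\in\partial\cO$, with the following property. On $\Omega_0$, for every $x\in\{z,x_0,x_1,\dots\}$ and every $\beta$ with $|\beta|\le K$,
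\[
X^\beta(t;x)\in\cO\ \text{ for all }t\in(0,\theta],\qquad|X^\beta(\theta;x)-x_0|\le\eps.
\]
In particular, $z$ is irregular.
\end{theorem}

\begin{proof}
The law of $W_A$ on the space of continuous paths $[0,1]\to H$ vanishing at $0$ is tight. Take a compact set $\mathcal C$ of such paths for which $\Omega_0\coloneqq\{W_A\in\mathcal C\}$ has probability at least $1-\eps$. By equicontinuity,
\[
\rho(t)\coloneqq\sup_{w\in\mathcal C}|w(t)|+(MK+1)t
\]
is continuous, and $\rho(0)=0$. Choose $\theta\in(0,\eps)$ such that $|\de^{tA}x_0-x_0|+\rho(t)<d(x_0)\wedge(\eps/2)$ on $[0,\theta]$. Apply Proposition~\ref{prop:orbit} with $\eps/2$ in place of $\eps$.

For $x\in\{z,x_0,x_1,\dots\}$ and $t\in(0,\theta]$ we have, on $\Omega_0$,
\[
|X^\beta(t;x)-\de^{tA}x|<\rho(t)\le d(\de^{tA}x),
\]
so that $X^\beta(t;x)\in\cO$. Moreover, $|X^\beta(\theta;x)-x_0|\le\rho(\theta)+\eps/2+|\de^{\theta A}x_0-x_0|\le\eps$.
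\end{proof}

\begin{remark}
Let $\cO$ be bounded and let the semigroup not be left-invertible. By Theorem~\ref{thm:irregular}, the orthogonal projection of the set of irregular points onto any finite dimensional subspace contains the projection of $\cO$. In particular, this set has infinite Hausdorff dimension. If $\cO=B(a,r)$, the choice $E=\R(x_0-a)$, with $x_0$ near the sphere, gives sections of small diameter. Thus the density of irregular points in spheres, found in~\cite{DGZ} for particular operators, holds for every semigroup that is not left-invertible.
\end{remark}

We turn to left-invertible semigroups. We use the equivalent scalar product given by
\[
G\coloneqq\int_0^1\de^{sA^*}\de^{sA}\,\dd s\ge c^2I.
\]
This is a classical device of Lyapunov theory (cf.\ Pazy~\cite{Pazy} and Zwart~\cite{Zw}). Its advantage is that the quadratic form of $A$ becomes bounded:
\begin{equation}\label{eq:lyap}
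2\ip{Gx}{Ax}=\int_0^1\frac{\dd}{\dd s}|\de^{sA}x|^2\,\dd s=|\de^{A}x|^2-|x|^2,\quad x\in D(A).
\end{equation}
The noise may degenerate in the normal directions of an ellipsoid, so we use lenses instead. Fix $y\in D(A^*)$ with $|Q^{1/2}y|=1$. For $a\in D(A)$ and $r>0$, set
\begin{equation}\label{eq:lens}
\cO_{a,r}\coloneqq\{x\in H\colon|\ip{x-a}{y}|+\ip{G(x-a)}{x-a}<r\}.
\end{equation}
This is a convex domain, and $a\in\cO_{a,r}\subset B(a,\sqrt r/c)$.

\begin{proposition}\label{prop:lens}
Suppose that the semigroup is left-invertible. There is $r_0>0$ with the following property. For $a\in D(A)$, $r\le r_0$, $\cO=\cO_{a,r}$ and $K\ge0$, there is $C$ such that
\[
\bP(\tau_x^\beta>t\mid\cF_0)\le C(t\wedge1)^{-1/2}d(x),\quad t>0,
\]
for all $\beta$ with $|\beta|\le K$ and all $\cF_0$-measurable initial data $x\in\overline\cO$.
\end{proposition}

\begin{proof}
The process $Y\coloneqq X^\beta(\cdot\,;x)-a$ is the mild solution of $\dd Y=(AY+Aa+\beta)\,\dd t+Q^{1/2}\,\dd W$, and $\Tr Q<\infty$ by Lemma~\ref{lem:left}. Let $J_n\coloneqq n(n-A)^{-1}$, for large $n$. By~\eqref{eq:weak},
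\[
\dd J_nY=[AJ_nY+J_n(Aa+\beta)]\,\dd t+J_nQ^{1/2}\,\dd W
\]
in the strong sense. We apply It\^o's formula to $\ip{GJ_nY}{J_nY}$, eliminate $A J_nY$ by~\eqref{eq:lyap}, and let $n\to\infty$. Since $J_n\to I$ strongly, we obtain
\[
\dd\ip{GY}{Y}=\bigl[|\de^AY|^2-|Y|^2+2\ip{GY}{Aa+\beta}+\Tr(QG)\bigr]\dd t+2\ip{Q^{1/2}GY}{\dd W}.
\]

Let $\psi_\pm(x)\coloneqq r\pm\ip{x-a}{y}-\ip{G(x-a)}{x-a}$, so that $\cO=\{\psi_+\wedge\psi_->0\}$. While $X^\beta\in\overline\cO$, the It\^o processes $\psi_\pm(X^\beta)$ are non-negative and have bounded drift. Their diffusion coefficients satisfy
\[
|Q^{1/2}(\pm y-2GY)|\ge1-2\|Q^{1/2}G\|\sqrt r/c\ge1/2,
\]
provided that $r_0$ is small. The function $\psi_+\wedge\psi_-$ is Lipschitz on $\overline\cO$ and vanishes on $\partial\cO$, so it is at most $Cd$ on $\overline\cO$. We conclude by Lemma~\ref{lem:survival}, applied to whichever of the two processes is smaller at time $0$.
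\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:dichotomy}
Under Hypothesis~\ref{hyp:basic}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The semigroup $\{\de^{tA}\}_{t\ge0}$ is left-invertible.
\item The topology of $H$ has a base of bounded convex domains $\cO$, each of which satisfies $\bP(\tau_x>t)\le C_\cO(t\wedge1)^{-1/2}d(x)$ for all $x\in\overline\cO$ and $t>0$.
\item There exists a bounded regular domain.
\item There exist a bounded domain and a time $t>0$ such that $P_t1$ is not identically zero and tends to zero at every boundary point.
\end{enumerate}
If they fail, then, for every bounded domain $\cO$ and every $t>0$,
\begin{equation}\label{eq:loss}
\sup_{z\in\partial\cO}\ \limsup_{\cO\ni x\to z}P_t1(x)=\sup_{x\in\cO}P_t1(x).
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). The sets $\cO_{a,r}=a+\cO_{0,r}$, with $a\in D(A)$ and $r\le r_0$, form a base, since $D(A)$ is dense and their diameters tend to zero with $r$. So (ii) follows from Proposition~\ref{prop:lens}. Statement (ii) implies (iii). It also implies (iv), because $P_t1(x)\to1$ as $t\to0$ for $x\in\cO$.

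Suppose that (i) fails. Then (iii) fails by Theorem~\ref{thm:irregular}, with $E=\{0\}$. It remains to prove~\eqref{eq:loss}, which excludes (iv). Fix $x_0\in\cO$ and apply Theorem~\ref{thm:irregular} with $K=0$ and $\eps<t\wedge1$. On $\Omega_0$ we have $|X(\theta;x_n)-X(\theta;x_0)|\le2\eps$, and hence $|X(s;x_n)-X(s;x_0)|\le C_t\eps$ for $s\in[\theta,t]$. Therefore, for all $n$,
\[
P_t1(x_n)\ge\bP\Bigl(\min_{s\le t}d(X(s;x_0))>C_t\eps\Bigr)-\eps.
\]
The right hand side tends to $P_t1(x_0)$ as $\eps\to0$.
\end{proof}

\section{Gradient estimates on convex domains}\label{sec:convex}

The fixed point argument of~\cite{CCGP} rests on the gradient estimate of~\cite[Proposition 2.12]{CCGP}. We write it in the Lipschitz form
\begin{equation}\label{eq:grad}
|P_tf(x)-P_tf(x')|\le Ct^{-\delta}\|f\|_\infty|x-x'|,\quad x,x'\in\overline\cO,\ t\in(0,T],\ f\in\dB_b(\cO).
\end{equation}
In this section we study~\eqref{eq:grad} on convex, possibly unbounded, domains.

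\begin{definition}
A subspace $E$ is \emph{spectral} if $\dim E<\infty$, $E\subset D(A^*)$ and $A^*E\subset E$. A domain $\cO$ is a \emph{spectral cylinder} if $\cO=\cO+E^\perp$ for some spectral subspace $E$.
\end{definition}

We show first that, for an eventually compact semigroup, the survival probability has no uniform decay at the boundary of any other convex domain.

\begin{proposition}\label{prop:rigid}
Suppose that $\de^{t_0A}$ is compact for some $t_0>0$. Let $\cO$ be a convex domain which is not a spectral cylinder. Then, for all $t>0$, $x_0\in\cO$ and $\eta\in(0,d(x_0))$,
\[
\sup\{P_t1(x)\colon d(x)=\eta\}\ge P_t1(x_0).
\]
\end{proposition}

\begin{proof}
Let $\mu>0$. Choose $r\in(0,\de^{-\mu t_0})$ such that the spectrum of $\de^{t_0A}$ does not meet the circle of radius $r$. The Riesz projection associated with the disc of radius $r$ is real and commutes with the semigroup. Its range $N$ is closed, invariant and of finite codimension, and
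\begin{equation}\label{eq:decay}
\lim_{s\to\infty}\de^{\mu s}\de^{sA}g=0,\quad g\in N.
\end{equation}
The space $N^\perp$ is finite dimensional and invariant under $\{\de^{sA^*}\}_{s\ge0}$, so it is spectral. Since $\cO$ is not a spectral cylinder, by~\eqref{eq:lines} there is $g\in N$ with $x_0+g\notin\cO$.

Let $p$ be the Minkowski functional of the open convex neighbourhood $\{d>\eta\}-x_0$ of the origin. It is continuous and positively homogeneous, and $p(g)\ge1$. By~\eqref{eq:decay}, the function $s\mapsto\de^{\mu s}p(\de^{sA}g)$ attains a positive maximum over $[0,\infty)$ at some $s_*$. The vector $h_\mu\coloneqq\de^{s_*A}g/p(\de^{s_*A}g)$ satisfies $p(h_\mu)=1$ and $p(\de^{\mu s}\de^{sA}h_\mu)\le1$ for all $s\ge0$. Thus, with $w(s)\coloneqq x_0+\de^{\mu s}\de^{sA}h_\mu$,
\[
d(x_0+h_\mu)=\eta,\qquad d(w(s))\ge\eta,\quad s\ge0.
\]

Write $X(s)\coloneqq X(s;x_0)$. Then
\[
X(s;x_0+h_\mu)=\de^{-\mu s}w(s)+(1-\de^{-\mu s})X(s)+\de^{-\mu s}(X(s)-x_0).
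\]
On $\{\tau_{x_0}>t\}$, the concavity and the Lipschitz property of $d$ give, for $s\le t$,
\[
d(X(s;x_0+h_\mu))\ge\de^{-\mu s}\bigl(\eta-|X(s)-x_0|\bigr)+(1-\de^{-\mu s})\,d(X(s)).
\]
Fix a path in this event, and take $s_0\in(0,t)$ with $|X(s)-x_0|<\eta$ on $[0,s_0]$. On $[0,s_0]$ the right hand side is positive for every $\mu$. On $[s_0,t]$ it converges uniformly, as $\mu\to\infty$, to the positive continuous function $d(X(\cdot))$. So $\tau_{x_0+h_\mu}>t$ for all large $\mu$. Fatou's lemma, along $\mu\in\N$, yields $\liminf_\mu P_t1(x_0+h_\mu)\ge P_t1(x_0)$.
\end{proof}

For the converse we reduce~\eqref{eq:grad} to a bound on the survival probability. In finite dimensions such a reduction is used in~\cite{Wang}. Here it follows from the usual coupling by change of measure, based on~\eqref{eq:null}.

\begin{lemma}\label{lem:coupling}
Assume Hypothesis~\ref{hyp:smooth}. If $P_t1\le Ct^{-1/2}d$ for $t\in(0,T]$, then~\eqref{eq:grad} holds.
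\end{lemma}

\begin{proof}
We may assume $0\le f\le1$. Since $\delta\ge1/2$, the estimate is clear if one of the points is on $\partial\cO$. Let $x,x'\in\cO$ and $h\coloneqq x'-x$. Take $v$ as in~\eqref{eq:null} for the time $t/2$, and extend it by zero. Then
\[
y(s)\coloneqq\de^{sA}h+\int_0^s\de^{(s-r)A}Q^{1/2}v(r)\,\dd r
\]
vanishes for $s\ge t/2$, and $\sup_s|y(s)|\le C(|h|+\sqrt t\,\|v\|_{L^2})\le Ct^{1/2-\delta}|h|$.

Let $Y\coloneqq X(\cdot\,;x)+y$, and let $\sigma$ be its exit time from $\cO$. By Girsanov's theorem and Pinsker's inequality, the laws of $Y$ and $X(\cdot\,;x')$ differ by at most $\|v\|_{L^2}$ in total variation. On $\{\tau_x>t,\ \sigma>t/2\}$ we have $\sigma>t$ and $Y(t)=X(t;x)$. Hence
\[
P_tf(x)-P_tf(x')\le\|v\|_{L^2}+\bP(\sigma\le t/2,\ \tau_x>t).
\]
On $\{\sigma\le t/2\}$ we have $d(X(\sigma;x))\le|y(\sigma)|$. By the strong Markov property, the last probability is therefore at most $C(t/2)^{-1/2}\sup_s|y(s)|\le Ct^{-\delta}|h|$. Exchanging $x$ and $x'$ completes the proof.
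\end{proof}

For a convex domain we set
\[
L_\cO\coloneqq\{h\in H\colon\cO+\R h=\cO\},\qquad E_\cO\coloneqq L_\cO^\perp.
\]
The subspace $L_\cO$ is closed, and $E_\cO$ is the closed span of the normals of the half-spaces containing $\cO$.

\begin{theorem}\label{thm:convex}
Assume Hypotheses~\ref{hyp:basic} and~\ref{hyp:smooth}, and let $\cO$ be a convex domain.
\begin{enumerate}[(i)]
\item If~\eqref{eq:grad} holds for $f=1$, then $E_\cO$ is spectral.
\item If $E_\cO$ is spectral and $\cO\cap E_\cO$ is bounded or is a half-line, then $\cO$ is regular and~\eqref{eq:grad} holds.
\end{enumerate}
In particular, if $\cO$ is centrally symmetric or is a half-space, then~\eqref{eq:grad} holds if and only if $E_\cO$ is spectral.
\end{theorem}

\begin{proof}
Write $E\coloneqq E_\cO$, and let $\Pi$ be the orthogonal projection onto $E$. Note that $d=d\circ\Pi$.

(i) We have $P_t1\le Ct^{-\delta}d$, and $P_t1\not\equiv0$ for small $t$. By Lemma~\ref{lem:smooth} and Proposition~\ref{prop:rigid}, $\cO$ is a spectral cylinder. Thus $E$ is contained in a spectral subspace, so $\dim E<\infty$ and $E\subset D(A^*)$.

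Suppose that $A^*E\not\subset E$. Then some $w\in L_\cO$ is not orthogonal to $A^*E$, and so
\[
\Pi\de^{sA}w=sv+o(s)\quad\text{as }s\to0,\qquad\text{with }0\ne v\in E.
\]
Fix $x_0\in\cO$. By~\eqref{eq:lines}, the line $x_0+\R v$ is not contained in $\cO$. Multiplying $w$ by a nonzero scalar, we may assume that $z\coloneqq x_0-v\in\partial\cO$. By concavity, $d(z+\lambda v)\ge\lambda d(x_0)$ for $\lambda\in[0,1]$.

Choose $\gamma\in(\delta,1)$, and then $\alpha\in(0,1/2)$ with $\alpha>\gamma(1-\alpha)$. For large $R$, put
\[
x_R\coloneqq z+R^{-\gamma}v+Rw\in\cO,\qquad t_R\coloneqq1/(2R).
\]
Since $d(x_R)\le R^{-\gamma}|v|$, we have $P_{t_R}1(x_R)\le CR^{\delta-\gamma}\to0$.

On the other hand, $\Pi\de^{sA}x_R$ differs from $\Pi(z+(R^{-\gamma}+Rs)v)$ by at most $Cs+R\,o(s)$, where $C$ and $o(s)$ do not depend on $R$. For large $R$ and $s\le t_R$ it follows that
\[
d(X(s;x_R))\ge\tfrac12d(x_0)(R^{-\gamma}+Rs)-|\Pi W_A(s)|.
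\]
By the weighted arithmetic-geometric mean inequality, $R^{-\gamma}+Rs\ge R^{\alpha-\gamma(1-\alpha)}s^\alpha$. By~\eqref{eq:weak}, $\Pi W_A$ is the sum of a finite dimensional Brownian motion and a $\dC^1$ process, so $\sup_{0<s\le1}s^{-\alpha}|\Pi W_A(s)|<\infty$ a.s. Hence $P_{t_R}1(x_R)\to1$, a contradiction.

(ii) Let $x\in\overline\cO$, and let $z$ be a point of $\partial\cO\cap E$ nearest to $\Pi x$. Let $\nu\in E$ be the inner unit normal of a hyperplane supporting $\cO$ at $z$. The process $\xi\coloneqq\ip{X(\cdot\,;x)-z}{\nu}$ is non-negative up to $\tau_x$, and $\xi(0)\le d(x)$. By~\eqref{eq:weak}, its drift is $\ip{\Pi X}{A^*\nu}$. In both cases of the statement, this is bounded, uniformly in $x$, while $X\in\overline\cO$ and $\xi<1$. By Lemma~\ref{lem:smooth}, $|Q^{1/2}\nu|$ is bounded away from zero on the unit sphere of $E$. Lemma~\ref{lem:survival} now gives $\bP(\tau_x>t)\le Ct^{-1/2}d(x)$ for $t\le T$. So $\cO$ is regular, and~\eqref{eq:grad} follows from Lemma~\ref{lem:coupling}.

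Finally, suppose that $\cO$ is centrally symmetric and $\dim E<\infty$. Then $\cO\cap E$ is a finite dimensional, centrally symmetric convex set containing no line, so it is bounded.
\end{proof}

\begin{remark}
For the half-space $\{\ip{x}{\bar y}>0\}$, the condition is that $\bar y$ be an eigenvector of $A^*$. This assumption of~\cite{CCGP} is therefore necessary for~\eqref{eq:grad}. The assumptions that $\bar y$ be an eigenvector of $A$ and of $Q$, and that $Q$ commute with the semigroup, are not needed for it. We do not claim a converse to (i) when $\cO\cap E_\cO$ is an unbounded set other than a half-line.
\end{remark}

The next example shows that boundedness in Theorem~\ref{thm:dichotomy} cannot be replaced by slow growth of the finite dimensional sections. It also separates regularity from~\eqref{eq:grad}.

\begin{example}
Assume Hypothesis~\ref{hyp:smooth} and let $A$ be self-adjoint. Let $\Pi_n$ be the projection onto the first $n$ vectors of an orthonormal eigenbasis. Given positive numbers $R_n\uparrow\infty$, however slowly, set
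\[
\cO\coloneqq\{x\in H\colon|\Pi_nx|<R_n\text{ for all }n\in\N\}.
\]
On a bounded set only finitely many of these constraints matter, so $\cO$ is a convex domain. Each $z\in\partial\cO$ lies on the boundary of one of the cylinders $\{|\Pi_nx|<R_n\}\supset\cO$, which are regular by Theorem~\ref{thm:convex}. Hence $\cO$ is regular. It contains no line, so $E_\cO=H$ and~\eqref{eq:grad} fails.
\end{example}

\section{Mild solutions of HJB equations on bounded domains}\label{sec:mild}

We consider the HJB equation
\begin{equation}\label{eq:HJB}
\left\{
\begin{aligned}
&u_t=\tfrac12\Tr[Q\dD^2u]+\ip{x}{A^*\dD u}+F(t,x,u,\dD u),&&x\in\cO,\ t\in(0,T],\\
&u(0,x)=\phi(x),&&x\in\cO,\\
&u(t,x)=0,&&x\in\partial\cO,\ t\in[0,T],
\end{aligned}
\right.
\end{equation}
where $\phi\in\dB_b(\cO)$ and $F$ is measurable, with $|F(t,x,y,p)|\le C(1+|y|+|p|)$. The following is~\cite[Definition 3.2]{CCGP}, with $\cO$ in place of the half-space. It does not require continuity at the boundary.

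\begin{definition}\label{def:mild}
A bounded measurable function $u\colon[0,T]\times\overline\cO\to\R$, vanishing on $\partial\cO$, is a \emph{mild solution} to~\eqref{eq:HJB} if:
\begin{enumerate}[(i)]
\item $\dD u$ exists on $(0,T]\times\cO$, and $t^\gamma\dD u$ is bounded for some $\gamma\in(0,1)$;
\item with $f(t,x)\coloneqq F(t,x,u(t,x),\dD u(t,x))$, we have
\begin{equation}\label{eq:mild}
u(t,x)=P_t\phi(x)+\int_0^tP_{t-s}[f(s,\cdot)](x)\,\dd s,\quad(t,x)\in[0,T]\times\cO.
\end{equation}
\end{enumerate}
\end{definition}

The next theorem concerns any function of the form~\eqref{eq:mild}. Its second part does not follow from the first, since a bounded gradient inside an arbitrary open set does not imply continuity at the boundary.

\begin{theorem}\label{thm:mild}
Let $\cO$ be a bounded domain and $\phi\in\dB_b(\cO)$. Let $f$ be measurable on $(0,T]\times\cO$, with $t^\gamma f$ bounded for some $\gamma\in(0,1)$, and let $u$ be given by~\eqref{eq:mild}.
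\begin{enumerate}[(i)]
\item Suppose that the semigroup is not left-invertible and that $u$ is continuous on $(0,T]\times\cO$. Then, for every $t\in(0,T]$,
\[
\sup_{z\in\partial\cO}\ \limsup_{\cO\ni x\to z}|u(t,x)|=\sup_{x\in\cO}|u(t,x)|.
\]
\item Assume Hypothesis~\ref{hyp:smooth}. Suppose that $\dD u$ exists and is locally bounded on $(0,T]\times\cO$, and that $Q^{1/2}\dD u$ is bounded on $[t,T]\times\cO$ for every $t>0$. Then $u=0$ on $(0,T]\times\cO$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $u$ is bounded. By the semigroup property,
\begin{equation}\label{eq:dpp}
u(t,x)=P_\theta[u(t-\theta,\cdot)](x)+\int_0^\theta P_r[f(t-r,\cdot)](x)\,\dd r,\quad0<\theta<t\le T.
\end{equation}

(i) Fix $x_0\in\cO$ and apply Theorem~\ref{thm:irregular} with $K=0$ and $\eps<(t/2)\wedge1$. By~\eqref{eq:dpp}, for all $n$,
\[
|u(t,x_n)-u(t,x_0)|\le C_t\eps+\sup\{|u(t-s,y)-u(t,x_0)|\colon0\le s\le\eps,\ y\in\cO,\ |y-x_0|\le\eps\}.
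\]
The right hand side tends to zero with $\eps$, and $x_n$ converges to a boundary point.

(ii) First, $u$ is continuous on $(0,T]\times\cO$. Indeed, near any point $(t,x)$ it is Lipschitz in space, uniformly in time. By~\eqref{eq:dpp} and the continuity of the paths, it follows that $u(t',x)-u(t'-\theta,x)\to0$ as $\theta\to0$, uniformly for $t'$ near $t$.

Suppose that $m\coloneqq|u(t_0,x_0)|>0$ for some $t_0\in(0,T]$ and $x_0\in\cO$. Let $K$ and $L$ bound $|f|$ and $|Q^{1/2}\dD u|$, respectively, on $[t_0/2,t_0]\times\cO$. We work with the augmented filtration of $W$.

\smallskip
\emph{Step 1: a martingale with bounded integrand.}
For $t\in(t_0/2,t_0]$ and $x\in\cO$, set
\[
N(s)\coloneqq u(t-s,X(s;x))\ind_{\{s<\tau_x\}}+\int_0^{s\wedge\tau_x}f(t-r,X(r;x))\,\dd r,\quad0\le s\le t-t_0/2.
\]
By~\eqref{eq:dpp} and the Markov property, $N$ is a bounded martingale, and its paths are right-continuous. The martingale representation theorem gives $N(s)=u(t,x)+\int_0^s\ip{Z}{\dd W}$. In particular, $N$ is a.s.\ continuous, also at time $\tau_x$.

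We claim that $|Z|\le L$ almost everywhere. As in~\cite{FT}, we compute the covariation with the noise. Fix a unit vector $e$, and let $W^e\coloneqq\ip{W}{e}$. By Lebesgue's differentiation theorem, for a.e.\ $s$,
\[
h^{-1}\E\bigl[(N(s+h)-N(s))(W^e(s+h)-W^e(s))\mid\cF_s\bigr]\to\ip{Z(s)}{e}\quad\text{in }L^2(\Omega),
\]
as $h\downarrow0$. The left hand side equals $\ind_{\{s<\tau_x\}}\,g_h(t-s,X(s;x))+O(\sqrt h)$, where
\[
g_h(r,y)\coloneqq h^{-1}\E\bigl[u(r-h,X(h;y))\ind_{\{\tau_y>h\}}W^e(h)\bigr].
\]
Since $H$ is separable, it suffices to show that $\limsup_{h\downarrow0}|g_h(r,y)|\le L$ for each $r\in(t_0/2,t_0]$ and $y\in\cO$.

Take a ball $B(y,3\varrho)\subset\cO$ on which $\dD u$ is bounded for times near $r$. Let $\chi$ be a $\dC^1$ cut-off function with bounded gradient, supported in this ball and equal to $1$ on $B(y,2\varrho)$. Put $\varphi_h\coloneqq\chi\,u(r-h,\cdot)$. We have $\E\sup_{s\le h}|W_A(s)|\to0$ by Fernique's theorem and dominated convergence, and $\|Q_h\|\le Ch$. Thus the Gaussian concentration inequality gives, for some $c'>0$ and all small $h$,
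\[
\bP\Bigl(\sup_{s\le h}|X(s;y)-y|\ge2\varrho\Bigr)\le\bP\Bigl(\sup_{s\le h}|W_A(s)|\ge\varrho\Bigr)\le\de^{-c'/h}.
\]
Hence $g_h(r,y)=h^{-1}\E[\varphi_h(X(h;y))W^e(h)]+o(1)$.

Let $k_h\coloneqq h^{-1}\int_0^h\de^{sA}Q^{1/2}e\,\dd s$. The vector $X(h;y)-W^e(h)k_h$ is independent of $W^e(h)$. So one dimensional Gaussian integration by parts yields
\[
g_h(r,y)=\E\ip{\dD\varphi_h(X(h;y))}{k_h}+o(1).
\]
Here $k_h\to Q^{1/2}e$ and the gradients $\dD\varphi_h$ are uniformly bounded. Moreover, $\dD\varphi_h(X(h;y))=\dD u(r-h,X(h;y))$ with probability tending to one. The claim follows.

\smallskip
\emph{Step 2: comparison with the problem in the whole space.}
Let $t_1\in(t_0/2,t_0)$ satisfy $K(t_0-t_1)\le m/4$. Extend $u(t_1,\cdot)$ by zero outside $\cO$, and set
\[
w(t,x)\coloneqq T_{t-t_1}[u(t_1,\cdot)](x),\quad t\in(t_1,t_0],\ x\in H.
\]
Suppose that $x\in\cO$ and $|u(t,x)|\ge m/2$, and put $\theta\coloneqq t-t_1$. On $\{\tau_x\le\theta\}$ we have $|N(\theta)|\le m/4$, so that $|N(\theta)-N(0)|\ge m/4$. By Step 1, $\bP(\tau_x\le\theta)\le16L^2\theta/m^2$. Then~\eqref{eq:dpp} gives $|w(t,x)-u(t,x)|\le(K+16\|u\|_\infty L^2/m^2)\theta$. We fix $t_1$ so close to $t_0$ that
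\begin{equation}\label{eq:compare}
t\in(t_1,t_0],\quad x\in\cO,\quad|u(t,x)|\ge m/2\quad\Longrightarrow\quad|w(t,x)-u(t,x)|\le m/8.
\end{equation}
In particular, $|w(t_0,x_0)|\ge7m/8$.

Let $s_1\coloneqq(t_0-t_1)/3$ and $t\in[t_0-s_1,t_0]$. We have $w(t,\cdot)=T_{s_1}w(t-s_1,\cdot)$, and the functions $w(t-s_1,\cdot)$ are uniformly Lipschitz by~\eqref{eq:Tt}. Hence
\[
|w(t,x)-w(t,x_0)|\le C|\de^{s_1A}(x-x_0)|.
\]
Moreover, $w(t,x_0)=\E\,w(t_1+s_1,X(t-t_1-s_1;x_0))$ is continuous in $t$. So there are $\theta_0\in(0,s_1]$ and $\eps>0$ such that
\begin{equation}\label{eq:tube}
|w|>3m/4\ \text{ on }[t_0-\theta_0,t_0]\times\mathcal V,\qquad\mathcal V\coloneqq\{x\in H\colon|\de^{s_1A}(x-x_0)|<\eps\}.
\end{equation}

\smallskip
\emph{Step 3: leaving $\cO$ inside $\mathcal V$.}
By Lemma~\ref{lem:smooth}, $\de^{s_1A}$ is compact and $\im Q^{1/2}$ contains an infinite orthonormal sequence. As $\cO$ is bounded, there is $g\in\im Q^{1/2}$ with $x_0+g\in\mathcal V\setminus\overline\cO$. The segment from $x_0$ to $x_0+g$ is a compact subset of the open convex set $\mathcal V$. With the constant drift $\beta=g/\theta$, we have
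\[
\sup_{s\le\theta}|X^\beta(s;x_0)-x_0-sg/\theta|\to0\quad\text{a.s., as }\theta\to0.
\]
Thus, for some $\theta\le\theta_0$, with positive probability $X^\beta(\cdot\,;x_0)$ stays in $\mathcal V$ on $[0,\theta]$ and ends outside $\overline\cO$. Since $g\in\im Q^{1/2}$, Girsanov's theorem shows that the same is true of $X(\cdot\,;x_0)$.

On this event, the function $s\mapsto|u(t_0-s,X(s;x_0))|\ind_{\{s<\tau_{x_0}\}}$ passes from $m$ to $0$ on $[0,\theta]$. By Step 1 it is a.s.\ continuous, so it equals $m/2$ at some $s<\tau_{x_0}$. At that time~\eqref{eq:compare} gives $|w(t_0-s,X(s;x_0))|\le5m/8$, which contradicts~\eqref{eq:tube}.
\end{proof}

\begin{corollary}\label{cor:mild}
Assume Hypotheses~\ref{hyp:basic} and~\ref{hyp:smooth}, and let $\cO$ be a bounded domain. Every mild solution to~\eqref{eq:HJB} vanishes for $t>0$. There is no mild solution if $\phi$ is continuous and not identically zero, or if $F(\cdot,\cdot,0,0)$ is continuous and not identically zero on $(0,T]\times\cO$.
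\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:mild}-(ii). Thus a mild solution has $f=F(\cdot,\cdot,0,0)$. If $\phi$ is continuous, letting $t\to0$ in~\eqref{eq:mild} gives $\phi=0$. If $f$ is continuous, dividing~\eqref{eq:dpp} by $\theta$ and letting $\theta\to0$ gives $f=0$.
\end{proof}

\section{Consequences for a control problem with exit time}\label{sec:control}

We show that the obstruction on bounded domains affects the value function itself, so that it does not depend on the notion of solution. Let $U$ be a complete separable metric space, and let $\mathcal U_{ad}$ be the set of progressively measurable $U$-valued processes $\bfu$. The state equation is
\[
\dd X(s)=[AX(s)+b(s,X(s),\bfu(s))]\,\dd s+Q^{1/2}\,\dd W(s),\quad s\in[t,T],\qquad X(t)=x.
\]

\begin{hypothesis}\label{hyp:control}\mbox{}
\begin{enumerate}[(i)]
\item $b\colon[0,T]\times H\times U\to H$ is bounded, measurable, and Lipschitz in $x$ uniformly in the other variables.
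\item $\ell\colon[0,T]\times\overline\cO\times U\to\R$ is bounded, measurable, and continuous in $x$, and $\phi\in\dC_b(\cO)$.
\end{enumerate}
\end{hypothesis}

We extend $b$ by zero after time $T$. With $\tau\coloneqq\inf\{s\ge t\colon X(s)\notin\cO\}$, we define
\[
J(t,x,\bfu)\coloneqq\E\Bigl[\int_t^{T\wedge\tau}\ell(s,X(s),\bfu(s))\,\dd s+\ind_{\{T<\tau\}}\phi(X(T))\Bigr],\qquad V(t,x)\coloneqq\inf_{\bfu\in\mathcal U_{ad}}J(t,x,\bfu).
\]
Note that $V=0$ on $[0,T]\times\partial\cO$.

\begin{theorem}\label{thm:control}
Assume Hypotheses~\ref{hyp:basic} and~\ref{hyp:control}, and let $t\in[0,T)$.
\begin{enumerate}[(i)]
\item Suppose that the semigroup is not left-invertible and that $\cO$ is a bounded domain. If $\inf\ell>0$ and $\phi\ge0$, then $V(t,\cdot)$ is discontinuous at some point of $\partial\cO$. If $\ell\le0$ and $\phi\le0$, then
\begin{equation}\label{eq:value}
\inf_{z\in\partial\cO}\ \liminf_{\cO\ni x\to z}V(t,x)=\inf_{x\in\cO}V(t,x),
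\end{equation}
so $V(t,\cdot)$ is continuous on $\overline\cO$ only if it vanishes identically.
\item Suppose that the semigroup is left-invertible, and let $\cO=\cO_{a,r}$ be as in Proposition~\ref{prop:lens}. If $\phi=0$ and $\ell$ is Lipschitz in $x$, uniformly in the other variables, then $V(t,\cdot)$ is Lipschitz on $\overline\cO$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We apply Theorem~\ref{thm:irregular} from the initial time $t$, with $x_0\in\cO$ and $K=\|b\|_\infty$. In the first case take $\eps<(T-t)\wedge\frac12$. Then $J(t,x_n,\bfu)\ge\frac12\theta\inf\ell$ for all $n$ and all $\bfu$, while $V(t,z)=0$.

In the second case, let $I$ be the left hand side of~\eqref{eq:value}, and fix $\bfu\in\mathcal U_{ad}$. For $\eps=2^{-j}$, the theorem provides a time $\theta_j$, an event $\Omega_j$ and a sequence converging to the boundary. From this sequence pick a point $y_j$ with $V(t,y_j)\ge I-2^{-j}$. Let $X_j$ and $X$ be the states controlled by $\bfu$ from $y_j$ and $x_0$, with exit times $\tau_j$ and $\tau$.

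By the Borel-Cantelli lemma, almost surely $\Omega_j$ occurs for all large $j$. For such $j$, the process $X_j$ stays in $\cO$ up to time $t+\theta_j$. By Gronwall's lemma, $|X_j-X|\le C2^{-j}$ on $[t+\theta_j,T]$. Hence, for each $s\in(t,T]$ with $s<\tau$, we have $X_j(s)\to X(s)$, and $\tau_j>s$ for large $j$. Since the costs are non-positive, Fatou's lemma gives
\[
I\le\limsup_{j\to\infty}J(t,y_j,\bfu)\le J(t,x_0,\bfu).
\]
Taking the infimum over $\bfu$ and $x_0$ proves one inequality in~\eqref{eq:value}. The other is obvious.

(ii) Let $X$ and $X'$ be driven by the same control from $x,x'\in\overline\cO$, with exit times $\tau$ and $\tau'$. By Gronwall's lemma, $|X-X'|\le C|x-x'|$ on $[t,T]$. Therefore
\[
|J(t,x,\bfu)-J(t,x',\bfu)|\le C|x-x'|+\|\ell\|_\infty\,\E|\tau\wedge T-\tau'\wedge T|.
\]
On $\{\tau<\tau'\wedge T\}$ we have $d(X'(\tau))\le C|x-x'|$. Applying Proposition~\ref{prop:lens} to $X'$ from the stopping time $\tau\wedge\tau'\wedge T$, we get
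\[
\E(\tau'\wedge T-\tau\wedge T)^+\le C|x-x'|\int_0^T(s\wedge1)^{-1/2}\,\dd s.
\]
The same holds with the roles exchanged, and the constants do not depend on $\bfu$.
\end{proof}

\begin{example}
We return to the spatial growth model of~\cite[Section 5]{CCGP}. The state is a capital distribution $k\in H=L^2(\mathbf S^1)$, and $Ak=k''+ak$, where the productivity $a$ is bounded and measurable. The operator $A$ is self-adjoint, and its eigenvalues $-\mu_j$ satisfy $\mu_j\asymp j^2$ for large $j$. Take $Q=(\lambda_0-A)^{-q}$, with $\lambda_0>\sup a$ and $q\in(1/2,1)$. Then $Q$ is of trace class and, for $t\le T$,
\[
\|Q_t^{-1/2}\de^{tA}\|^2=\sup_j\frac{(\lambda_0+\mu_j)^q}{\int_0^t\de^{2\mu_js}\,\dd s}\le Ct^{-1-q}.
\]
So Hypotheses~\ref{hyp:basic} and~\ref{hyp:smooth} hold, with $\delta=(1+q)/2$. The constraint treated in~\cite{CCGP} is $\ip{k}{\bar y}>0$, where $\bar y$ is the principal eigenfunction of $A$. We consider three natural variants.

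First, require the aggregate capital $\int k$ to be positive. Since $A1=a$, Theorem~\ref{thm:convex} shows that~\eqref{eq:grad} holds if and only if the productivity is constant almost everywhere.

Second, keep the original constraint and add a capacity bound $|k|<R$. However large $R$ is, Corollary~\ref{cor:mild} excludes nonzero mild solutions. Moreover, under Hypothesis~\ref{hyp:control}, the problem of maximizing a non-negative utility has a value function that is discontinuous at the boundary, unless it is zero.

Third, bound spatial inequality by requiring $|k-\bar k|<\kappa\bar k$, where $\bar k$ is the mean of $k$ and $\kappa>0$. This domain is an unbounded cone, but its sections with fixed $\bar k>0$ are bounded. By Theorem~\ref{thm:irregular}, it has irregular boundary points at every positive level of mean capital.
\end{example}

\end{document}
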